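\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Ls}{\mathcal L}
\newcommand{\sm}{\operatorname{sm}}
\newcommand{\Rexp}{\R_{\mathrm{an},\exp}}
\newcommand{\Rpow}{\R_{\mathrm{an}}^{\R}}

\begin{document}
\title{The Receiver Sets the Rate: Depth Thresholds for Learned Attenuation in Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Training one query coordinate of a PreNorm attention row can suppress a source at rate $t^{-1/2}$, with loss of order $1/t$. We determine how far this law extends when the computation receiving that source is also trained. If the queries of one block are trained, the loss approaches its limit at rate $O(1/t)$, for every finite data set and every frozen analytic surrounding network. With two trained blocks an algebraic bound always holds, and every exponent in $(0,1)$ occurs. These bounds cover gradient flow and gradient descent with sufficient decrease.

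With three blocks the algebraic law fails. For every $k$ we construct a causal two-token Transformer, with one head per block and width $O(k)$, in which gradient descent converges to zero loss and suppresses a source at the exact order $1/\log^{[k]}t$. Here $\log^{[k]}$ is the $k$-fold logarithm. A fixed accuracy requires weights as large as a tower of $k$ exponentials, whichever optimizer is used. No depth allows the loss to converge more slowly than every iterated logarithm. When keys are trained together with queries, the threshold moves from three blocks to two.
\end{abstract}

\noindent\textbf{Keywords:} Transformer learning dynamics, receiver accessibility, lower bounds, gradient inequalities, o-minimal structures.

\section{Introduction}

Consider an attention row that is learning to ignore one of its sources. The source carries a bit $b=\pm1$ and receives weight $p_t>0$ at training step $t$. The bit remains in the output, but a receiver needs sensitivity $1/p_t$ to recover it.

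\citet{rosario2026} makes this quantitative. In a PreNorm row with one trained query coordinate, gradient descent gives $p_t\asymp t^{-1/2}$ and loss of order $1/t$. The least error with which a $\Lambda$-Lipschitz receiver recovers the bit is
\begin{equation}\label{eq:access}
\mathcal E_\Lambda(t)=\max\{0,1-\Lambda p_t\}.
\end{equation}
That paper obtains the same exponents for a gradient flow in which an upstream producer also learns, and contrasts them with geometric attenuation under linear routing. It notes that \eqref{eq:access} need not describe a trained downstream module.

We let the receiver learn. In the computation
\[
b\ \xrightarrow{\ \text{attenuating row}\ }\ p_t\,b\ \xrightarrow{\ \text{trained receiver}\ }\ \text{output},
\]
one part of the loss may ask for $p_t\to0$ while another still needs $b$. The receiver must then raise its gain, and attenuation proceeds only as fast as that gain grows. The resulting worst-case rates depend on the number of trained blocks. The table gives the rate at which the loss approaches its limit.

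\begin{center}
\begin{tabular}{cll}
\toprule
Trained blocks & Queries trained & Queries and keys trained\\
\midrule
$1$ & $1/t$ & $t^{-\rho}$, with $\rho>0$ arbitrarily small\\
$2$ & $t^{-\rho}$, with $\rho>0$ arbitrarily small & $1/\log^{[k]}t$, with $k$ arbitrarily large\\
$\ge3$ & $1/\log^{[k]}t$, with $k$ arbitrarily large & $1/\log^{[k]}t$, with $k$ arbitrarily large\\
\bottomrule
\end{tabular}
\end{center}

Each entry makes two claims. Part~\ref{part:limits} proves that every training trajectory obeys the stated bound, for some $\rho$ or $k$ where these appear. Part~\ref{part:examples} constructs examples showing that no fixed $\rho$ or $k$ suffices. The central results are the three-block example of Theorem~\ref{thm:three} and the gradient inequality of Theorem~\ref{thm:gradient}, which rules out such an example with two query-trained blocks.

Rates along unbounded training trajectories are known for several structured problems. Logistic regression on separable data has loss of order $1/t$ \citep{soudry2018}. One attention layer has a max-margin bias under conditions on the data and initialization \citep{tarzanagh2023}, with explicit rates for nearly orthogonal tokens \citep{vasudeva2025}. For general networks, o-minimal geometry gives finitely many limiting loss values \citep{kranz2025} and convergence in direction \citep{do2026}. We use that geometry to obtain rates without conditions on the data, and locate the depth at which each rate fails.

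\part{Limits on Learned Attenuation}\label{part:limits}

\section{The training experiment}

\subsection{Trained blocks and descent trajectories}

We use the PreNorm Transformer of \citet{rosario2026}. Each block has the form
\[
U=H+\operatorname{Att}(N_1(H)),\qquad H^+=U+\operatorname{FFN}(N_2(U)),
\]
where $N_1,N_2$ are LayerNorms with positive stabilizers. Depth, widths, heads, temperatures and nonempty attention masks are arbitrary. Activations are real analytic, as are $\tanh$, SiLU and GELU. The loss $\Ls\ge0$ is a real-analytic function of the residual states and branch outputs on a finite training set. Squared error and cross-entropy qualify.

Select $D$ blocks. Under \emph{query training}, the vector $\theta$ consists of some or all entries of their query maps. Under \emph{joint training} it also includes entries of their key maps. Trained entries are not shared between blocks, and all other parameters are frozen. Norms are Euclidean. We write $\log^{[k]}$ and $\exp^{[k]}$ for $k$-fold iterates, and $\lesssim,\asymp$ for comparison up to positive constants.

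\begin{definition}[Descent trajectory]
A \emph{descent trajectory} is a solution of $\dot\theta=-\nabla\Ls(\theta)$, or a sequence $\theta_{t+1}=\theta_t-\eta\nabla\Ls(\theta_t)$ with fixed $\eta>0$ such that
\[
\Ls(\theta_{t+1})\le\Ls(\theta_t)-\tfrac\eta2|\nabla\Ls(\theta_t)|^2\qquad\text{for all }t.
\]
Its \emph{excess loss} is $e_t=\Ls(\theta_t)-\Ls_\infty$, where $\Ls_\infty=\lim_t\Ls(\theta_t)$.
\end{definition}

The two cases can be treated together at integer times, as in the abstract descent conditions of \citet{attouch2013}. Let $\Delta_t$ be the distance travelled between times $t$ and $t+1$. For gradient descent put $\theta_t^*=\theta_t$. For gradient flow let $\theta_t^*$ minimize $|\nabla\Ls|$ on that part of the trajectory. In both cases,
\begin{equation}\label{eq:descent}
|\nabla\Ls(\theta_t^*)|\lesssim\Delta_t,\qquad
\Delta_t^2\lesssim e_t-e_{t+1},\qquad
e_{t+1}\le\Ls(\theta_t^*)-\Ls_\infty\le e_t.
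\end{equation}
Summation and Cauchy--Schwarz give
\begin{equation}\label{eq:length}
\sum_t\Delta_t^2<\infty,\qquad
|\theta_t|+|\theta_t^*|=O(\sqrt t),\qquad
\sum_{t\le n<2t}\Delta_n\lesssim\sqrt{t\,e_t}.
\end{equation}

\subsection{Attention weights are bounded coordinates}

Write $\sm$ for rowwise softmax. Appendix~\ref{app:tame} states the facts (O1)--(O4) that we use about the structures $\Rexp$ and $\Rpow$.

\begin{lemma}[Form of the loss]\label{lem:form}
The loss is analytic and definable in $\Rexp$. Every attention weight $p$ on a fixed input satisfies $|\log p|\lesssim1+|\theta|$ under query training, and $|\log p|\lesssim1+|\theta|^2$ under joint training.

For query training with $D\le2$, and for joint training with $D=1$,
\begin{equation}\label{eq:twostage}
\Ls(\alpha,\beta)=F\bigl(P(\alpha),\,\sm z(\alpha,\beta)\bigr),\qquad\theta=(\alpha,\beta).
\end{equation}
Here $F$ is analytic, $P(\alpha)$ is the rowwise softmax of an affine function of $\alpha$, and $z$ is polynomial in $\beta$ with coefficients analytic in $P(\alpha)$. For one query-trained block, $\beta$ and $z$ are absent. For one jointly trained block, $\alpha$ and $P$ are absent.
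\end{lemma}

\begin{proof}
Regard the attention weights of the trained blocks as independent variables. All remaining operations are frozen and analytic, including stabilized LayerNorm. Every state is therefore an analytic function of the preceding trained attention weights, which range over a compact cube. The scores of a trained block are polynomials in its parameters with such functions as coefficients. Their degree is at most one under query training and two under joint training. This proves analyticity, definability and \eqref{eq:twostage}. Finally, each weight in a row with $n$ scores $z_i$ is at least $n^{-1}\exp(-2\max_i|z_i|)$.
\end{proof}

\section{Two query-trained blocks preserve an algebraic law}

\subsection{A gradient inequality at infinity}

The loss \eqref{eq:twostage} involves both unbounded parameters and their exponentials. We remove the second softmax by treating its output as a free variable, and then restore it up to a small error.

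\begin{theorem}[Two-stage gradient inequality]\label{thm:gradient}
Let $\Ls$ have the form \eqref{eq:twostage}. For every $c\in\R$ there are $c_0,r_0>0$ such that
\[
\boxed{\ |\nabla_\alpha\Ls|+(1+|\beta|)\,|\nabla_\beta\Ls|\ \ge\ c_0\,|\Ls-c|\qquad\text{whenever }|\Ls-c|\le r_0.\ }
\]
\end{theorem}

\begin{proof}
\emph{Step 1: properties of softmax.}
Write $i\sim j$ for distinct indices in one row. Put $y_{ij}=z_i-z_j$ and $\chi(y)=y/(1+|y|)$. The Jacobian of $S=\sm z$ is the symmetric matrix $J(S)$ given by
\[
(J(S)v)_i=\sum_{j\sim i}S_iS_j(v_i-v_j).
\]
Since $S_iS_j\le e^{-|y_{ij}|}$ and $e^{-|y|}\le2(1+|y|)^{-2}$, we have
\begin{equation}\label{eq:tail}
S_iS_j\,(1+|y_{ij}|)^2\le2\qquad(i\sim j).
\end{equation}
Also $S_i=(1+\sum_{j\sim i}e^{-y_{ij}})^{-1}$. Its partial derivative in $y_{ij}$ lies between $0$ and $e^{-|y_{ij}|}\le2\chi'(y_{ij})$. Hence $S$ is a Lipschitz function of the numbers $\chi(y_{ij})$.

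\emph{Step 2: a relaxed system.}
Now let $S$ be an independent point of the unit cube. Define
\[
E=F(P(\alpha),S)-c,\qquad
G=\nabla_\theta E+(D_\theta z)^\top J(S)\nabla_SE,\qquad
R=\frac{|G_\alpha|+(1+|\beta|)|G_\beta|}{|E|}.
\]
When $S=\sm z$, we have $E=\Ls-c$ and $G=\nabla\Ls$. Let $Z$ be the set of pairs $\xi=(\theta,S)$ satisfying $E\ne0$ and \eqref{eq:tail}. On $Z$ put
\[
\Xi=\bigl(E,\ \min\{R,1\},\ S,\ (\chi(y_{ij}))_{i\sim j}\bigr),\qquad
w=1+|\beta|+\sum_i(e^{\alpha_i}+e^{-\alpha_i}).
\]
In the coordinates $u_i=e^{\alpha_i}$, the map $P$ and its $\alpha$-derivatives are rational functions of real powers of the $u_i$. Thus $Z$, $\Xi$ and $w$ are definable in $\Rpow$ in these coordinates.

The set $\Xi(Z)$ is bounded, so it contains a finite $\delta$-net for each $\delta>0$. Consequently
\[
M(\delta)=\sup_{\xi\in Z}\ \inf\{w(\tilde\xi):\tilde\xi\in Z,\ |\Xi(\tilde\xi)-\Xi(\xi)|<\delta\}
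\]
is finite. It is definable in $\Rpow$, so (O1) gives a constant $K$ with $M(\delta)<\delta^{-K}$ for all small $\delta$.

\emph{Step 3: a violating curve of controlled size.}
Suppose the theorem fails. The infimum of $R(\theta,\sm z(\theta))$ over $\{|\Ls-c|=e^{-s}\}$ is a function of $s$ definable in $\Rexp$. Its domain is unbounded and its lower limit is zero. By (O2) it is defined for all large $s$ and tends to zero. Definable choice gives a curve $\xi(s)\in Z$ with
\[
S=\sm z,\qquad E=\pm e^{-s},\qquad R\to0,
\]
where the sign is eventually constant. Apply Step~2 with $\delta=e^{-4s}$ and choose definably again. We obtain a curve $\tilde\xi(s)\in Z$, eventually $C^1$, with $|\Xi(\tilde\xi)-\Xi(\xi)|<\delta$. Marking its quantities by tildes,
\[
\tilde E=\pm e^{-s}+O(e^{-4s}),\qquad\tilde R\to0,\qquad\tilde w\le e^{4Ks}.
\]
The last bound shows that the coordinates of $\tilde\alpha$, and the functions $\operatorname{arsinh}\tilde\beta_i$ and $\operatorname{arsinh}\tilde y_{ij}$, are $O(s)$. Hence (O3) gives
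\begin{equation}\label{eq:derivs}
|\tilde E'|\sim e^{-s},\qquad
|\tilde\alpha'|\lesssim1,\qquad
|\tilde\beta'|\lesssim1+|\tilde\beta|,\qquad
|\tilde y_{ij}'|\lesssim1+|\tilde y_{ij}|.
\end{equation}

\emph{Step 4: restoring the softmax.}
Put $\hat S=\sm\tilde z$. Both $\hat S$ and $\tilde S$ are within $O(\delta)$ of $S$, the former by the Lipschitz property in Step~1. Thus $\tilde S-\hat S=O(\delta)$, and (O3) gives $(\tilde S-\hat S)'=O(\delta)$. Both vectors satisfy \eqref{eq:tail} with the scores $\tilde z$, so
\[
|\hat S_i\hat S_j-\tilde S_i\tilde S_j|
\lesssim\min\{\delta,(1+|\tilde y_{ij}|)^{-2}\}
\le\frac{\sqrt\delta}{1+|\tilde y_{ij}|}.
\]
Using $\hat S'=J(\hat S)\tilde z'$ and \eqref{eq:derivs},
\[
\bigl(\tilde S'-J(\tilde S)\tilde z'\bigr)_i
=(\tilde S_i-\hat S_i)'+\sum_{j\sim i}(\hat S_i\hat S_j-\tilde S_i\tilde S_j)\,\tilde y_{ij}'
=O(e^{-2s}).
\]
Since $\nabla_SE$ is bounded, the chain rule along $\tilde\xi$ yields
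\[
\tilde E'=\langle\tilde G,\tilde\theta'\rangle+\bigl\langle\nabla_SE,\ \tilde S'-J(\tilde S)\tilde z'\bigr\rangle
=O(\tilde R\,|\tilde E|)+O(e^{-2s})=o(e^{-s}).
\]
This contradicts the first relation in \eqref{eq:derivs}.
\end{proof}

For semialgebraic functions, inequalities of the form $|\theta|\,|\nabla\Ls|\gtrsim|\Ls-c|$ at infinity are known \citep{dacunto2005}, and differentiation along a violating curve is the standard method for such inequalities. Steps~2 and~4 extend that method through an exponential with unbounded argument. They use the boundedness of $\nabla_SE$. A third trained block can multiply $S$ by an unbounded query, so this bound is lost there.

\subsection{The resulting time laws}

\begin{theorem}[Rates below the threshold]\label{thm:rates}
The following hold along every descent trajectory, for each attention weight $p_t$ on a fixed input.
\begin{enumerate}[label=(\roman*)]
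\item Under query training with $D=1$,
\[
\boxed{\ e_t=O(1/t),\qquad|\log p_t|=O(\log t).\ }
\]
If some weight has $\liminf p_t=0$, then $e_t=O(t^{-1-\delta})$ holds for no $\delta>0$.
\item Under query training with $D=2$, or joint training with $D=1$, there is $\rho\in(0,1)$ such that
\[
\boxed{\ e_t=O(t^{-\rho}).\ }
\]
Under query training, every such $\rho$ also satisfies $|\log p_t|=O(t^{(1-\rho)/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
If some $e_t$ vanishes, the trajectory is stationary from then on and the claims are immediate. Otherwise apply Theorem~\ref{thm:gradient} at $\theta_t^*$, with $c=\Ls_\infty$ and $t$ large. In case (i), \eqref{eq:descent} gives $e_t-e_{t+1}\gtrsim e_{t+1}^2$.

In case (ii), put $\Sigma_t=1+|\theta_0|+\sum_{n<t}\Delta_n$. Then $1+|\theta_t^*|\le\Sigma_{t+1}$, so $\Delta_t\gtrsim e_{t+1}/\Sigma_{t+1}$. Since $\Delta_t\to0$, there are $c_1>0$ and $b\in(0,1)$ such that, for large $t$,
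\[
\frac{e_t}{e_{t+1}}\ge1+\frac{c_1\Delta_t}{\Sigma_{t+1}}
\ge1+\frac{b\Delta_t}{\Sigma_t}
\ge\Bigl(\frac{\Sigma_{t+1}}{\Sigma_t}\Bigr)^b.
\]
Thus $e_t\Sigma_t^b$ is bounded, and $e_t-e_{t+1}\gtrsim(e_{t+1}/\Sigma_{t+1})^2\gtrsim e_{t+1}^{2+2/b}$.

In both cases $e_t-e_{t+1}\gtrsim e_{t+1}^{1+1/\rho}$, with $\rho=1$ in (i) and $\rho=b/(b+2)$ in (ii). The sequence therefore spends $O(2^{n/\rho})$ steps in $(2^{-n-1},2^{-n}]$, which gives $e_t=O(t^{-\rho})$.

Now sum the last estimate of \eqref{eq:length} over dyadic intervals. A bound $e_t=O(t^{-\rho})$ makes $|\theta_t|$ of order at most $t^{(1-\rho)/2}$ if $\rho<1$, at most $\log t$ if $\rho=1$, and bounded if $\rho>1$. Lemma~\ref{lem:form} gives the statements about $p_t$.
\end{proof}

The loss exponent in the one-coordinate experiment of \citet{rosario2026} is therefore forced whenever one query-trained block suppresses a source. In that setting the Hessian of $F(P(\alpha))$ is bounded, so part (i) covers gradient descent with every sufficiently small fixed step.

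\section{Every depth obeys two outer limits}

\begin{theorem}[Slowest convergence and fastest attenuation]\label{thm:outer}
For every $D$, either form of training, and every descent trajectory, there is $k$ such that $e_t\le1/\log^{[k]}t$ for large $t$. Each attention weight on a fixed input satisfies
\begin{equation}\label{eq:speed}
\boxed{\ \sum_{t\ge1}\frac{|\log p_t|^2}{t^2}<\infty\ \ \text{(query training)},\qquad
\sum_{t\ge1}\frac{|\log p_t|}{t^2}<\infty\ \ \text{(joint training)}.\ }
\end{equation}
In particular, no attention weight decays geometrically.
\end{theorem}

\begin{proof}
For the first claim we may assume $e_t>0$ for all $t$. By (O4), some interval $(\Ls_\infty,\Ls_\infty+r_0]$ contains no generalized critical value. Hence the definable function
\[
\psi(r)=\inf\{(1+|\theta|)\,|\nabla\Ls(\theta)|:r\le\Ls(\theta)-\Ls_\infty\le r_0\}
\]
is positive for small $r>0$. By (O1), $\psi(r)\ge1/\exp^{[m]}(1/r)$ for some $m$ and all small $r$.

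Fix $t_0\ge1$ with $e_{t_0}\le r_0$. For $t_0\le n<t$, equations \eqref{eq:descent} and \eqref{eq:length} give $\Delta_n\gtrsim\psi(e_t)/\sqrt n$. Summing squares shows that $\psi(e_t)^2\log(t/t_0)$ is bounded. Thus $\exp^{[m]}(1/e_t)\ge\log\log t$ for large $t$, and $k=m+2$ suffices.

Hardy's inequality gives $\sum_t(t^{-1}\sum_{n<t}\Delta_n)^2\le4\sum_n\Delta_n^2<\infty$. Hence $\sum_t|\theta_t|^2/t^2<\infty$, and Lemma~\ref{lem:form} gives \eqref{eq:speed}.
\end{proof}

The first assertion is a quantitative form of the argument by which \citet{kranz2025} identify the limiting loss. Both assertions use little about attention. The next part shows that a single three-block trajectory nevertheless comes close to both limits.

\part{Trained Receivers Attain the Limits}\label{part:examples}

\section{A two-token Transformer realizes a graph of receivers}

\subsection{The exact PreNorm realization}

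Let $\Gamma$ be a finite directed graph with a root $r$. Each vertex $v$ has a level $\ell(v)\in\{1,\dots,D\}$, and every edge $u\to v$ has $\ell(u)<\ell(v)$. A vertex will be a query coordinate. An edge will require $v$ to recover a bit that $u$ attenuates.

Use one input $m$ for each pair consisting of a bit $b=\pm1$ and an edge or vertex of $\Gamma$. Choose orthonormal vectors $f_1,\dots,f_D$, $o$, and one $s_m$ per input, in $\mathbf 1^\perp\subset\R^d$, where $d$ exceeds their number by one. Fix any stabilizer $\varepsilon>0$. With unit gain and zero shift, LayerNorm acts on multiples of a centered unit vector $f$ by
\begin{equation}\label{eq:ln}
N(yf)=\kappa\,\nu(y)f,\qquad
\nu(y)=\frac{y}{\sqrt{1-\lambda+\lambda y^2}},\qquad
\kappa=(\varepsilon+1/d)^{-1/2},\qquad
\lambda=\frac1{1+d\varepsilon}.
\end{equation}
Let $\sigma$ be the logistic function, and put
\[
p(x)=\sigma(-x),\qquad
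g(x)=\frac{\nu(p(x))}{\nu(p(1))},\qquad
\phi(z)=\tfrac12\bigl(\sigma(z)-\sigma(1)\bigr)^2.
\]

\begin{proposition}[Graph realization]\label{prop:graph}
For all $a,\mu>0$ there is a causal two-token PreNorm Transformer with $D$ single-head blocks whose weighted squared loss, as a function of all entries of its query matrices, is
\begin{equation}\label{eq:graphloss}
\boxed{\ \Ls=\frac{\mu^2}2\,p(ax_r)^2+\sum_{u\to v}\phi\bigl(x_v\,g(x_u)\bigr).\ }
\end{equation}
The numbers $x_v/\kappa$ are orthonormal linear coordinates of $\theta$. For each vertex $v$ there is a pair of inputs on which a source carrying $b=\pm1$ receives weight $p(ax_v)$, and the second token ends in the state $b\,p(ax_v)\,o$.
\end{proposition}

\begin{proof}
Take unit temperatures, identity output projections, no biases, and zero feed-forward branches. The query space of block $\ell$ has an orthonormal basis $\mathbf e_v$ indexed by the vertices of level $\ell$. Put
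\[
x_v=\kappa\,\langle\mathbf e_v,W_Q^{\ell(v)}f_{\ell(v)}\rangle.
\]
On $\mathcal F=\operatorname{span}(f_1,\dots,f_D,o)$, set $W_K^\ell=0$ and $W_V^\ell=-\kappa^{-1}f_\ell f_\ell^\top$.

The first token of input $m$ is $s_m$. It attends only to itself, so its states do not depend on $\theta$. We choose all values in $\mathcal F$, so these states lie in $s_m+\mathcal F$. The direction $s_m$ occurs in no other input. Choosing $W_K^\ell s_m$ and $W_V^\ell s_m\in\mathcal F$ successively for $\ell=1,\dots,D$, we can therefore prescribe the first token's key and its value in $\mathcal F$ at each block of each input. Both are zero unless specified below. The second token stays in $\mathcal F$ and has key zero.

For the input $(u\to v,b)$, start the second token at $f_{\ell(u)}$ and prescribe
\[
\begin{array}{c|cc}
\text{block}&\text{key of token 1}&\text{value of token 1}\\\hline
\ell(u)&-\mathbf e_u&-f_{\ell(u)}+bf_{\ell(v)}\\
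\ell(v)&\mathbf e_v/\nu(p(1))&o
\end{array}
\]
At block $\ell(u)$ the second token has value $-f_{\ell(u)}$ and gives weight $p(x_u)$ to the first. After the residual addition its state is $b\,p(x_u)f_{\ell(v)}$. At block $\ell(v)$, equation \eqref{eq:ln} gives the score $b\,x_vg(x_u)$, so its $o$-coordinate becomes $\sigma(b\,x_vg(x_u))$. At any other block $\ell$ it has no $f_\ell$-component, both values vanish, and its state is unchanged. Read out its $o$-coordinate, with target $\sigma(b)$ and squared-error weight $1/4$. The two bits together contribute $\phi(x_vg(x_u))$.

For the input $(v,b)$, start the second token at $f_{\ell(v)}$. At block $\ell(v)$ prescribe key $-a\mathbf e_v$ and value $-f_{\ell(v)}+bo$. The final state is $b\,p(ax_v)\,o$. Of these inputs, only the two with $v=r$ enter the loss, with target zero and weight $\mu^2/4$.
\end{proof}

We call $p(ax_v)$ the \emph{source weight} of $v$. For a receiver reading the second token, \eqref{eq:access} holds with this weight. Gradient descent on the full query matrices with step $\eta$ is gradient descent on $x$ with step $\bar\eta=\kappa^2\eta$. In the analysis of \eqref{eq:graphloss}, gradients are taken in $x$.

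\subsection{An invariant region of initializations}

We use two kinds of graph, and name each vertex by its coordinate. The graph $\Gamma_0$ is one edge $\alpha\to\beta$, with root $\alpha$. For $k\ge1$, $\Gamma_k$ is the oriented path
\begin{equation}\label{eq:zigzag}
\alpha_1\to\beta_1\to\gamma_1\leftarrow\alpha_2\to\beta_2\to\gamma_2\leftarrow\cdots\leftarrow\alpha_k\to\beta_k\to\gamma_k,
\end{equation}
with root $\alpha_1$. The letters $\alpha,\beta,\gamma$ have levels $1,2,3$.

Define
\[
\omega(x)=-\frac{g'(x)}{g(x)}=\frac{(1-\lambda)\,\sigma(x)}{1-\lambda+\lambda p(x)^2},\qquad
\Phi_0(x)=\frac{a\mu^2p(ax)^2\sigma(ax)}{\omega(x)}.
\]
For an edge put $z_{uv}=x_vg(x_u)$ and $T_{uv}=-z_{uv}\phi'(z_{uv})$. The root term of \eqref{eq:graphloss} has derivative $-\omega(x_r)\Phi_0(x_r)$. For $x_v\ne0$, an edge term has derivatives
\begin{equation}\label{eq:edge}
\partial_u\phi(z_{uv})=\omega(x_u)\,T_{uv},\qquad
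\partial_v\phi(z_{uv})=-T_{uv}/x_v.
\end{equation}

\begin{lemma}[Invariant region]\label{lem:region}
There are $\mu,\eta_0>0$ such that the following hold for every $\Gamma_k$, $k\ge0$. Gradient descent with $\eta\le\eta_0$ is a descent trajectory. The open set $\Omega=\{\Ls<\mu^2/8\}$ is invariant and contains $x=(1,\dots,1)$. On $\Omega$ we have $x_r>0$ and, for every vertex and edge,
\begin{equation}\label{eq:region}
\omega(x_v)\asymp1,\qquad
x_v\asymp e^{x_u}\gtrsim1\ \ (u\to v),\qquad
\phi(z_{uv})\asymp T_{uv}^2,\qquad
\Phi_0(x_r)\asymp p(ax_r)^2.
\end{equation}
These constants, and $\mu,\eta_0$, depend only on $\varepsilon$ and $a$.
\end{lemma}

\begin{proof}
We have $0<\lambda\le1/(1+\varepsilon)$ and $\kappa\le\varepsilon^{-1/2}$. Uniformly in $d$, the functions $g,\omega,\omega'$ are therefore bounded, $g\asymp p$, and $\omega\ge\varepsilon\sigma/(1+\varepsilon)$. The first and second partial derivatives of $z_{uv}$ are $O(1+|z_{uv}|)$, while $\phi'$ and $\phi''$ decay exponentially. Each coordinate occurs in at most two terms of \eqref{eq:graphloss}. For $\mu\le1$ the Hessian is thus globally bounded in operator norm, uniformly in $k$. This gives $\eta_0$ and the invariance of $\Omega$. At $x=(1,\dots,1)$ the edge terms vanish and $p(a)<1/2$.

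Put $\zeta=\exp(\varepsilon/(8+8\varepsilon))$. Since $\sigma>1/4$ on $[-1,0]$, the lower bound on $\omega$ gives $g(-1)\ge\zeta^2g(0)$. Choose $\mu\le1$ so small that $\phi(z)<\mu^2/8$ implies $\zeta^{-1}\le z\le\zeta$.

On $\Omega$ the root term forces $x_r>0$, and $z_{uv}>0$ forces $x_v>0$ at the head of every edge. The remaining vertices are the $\alpha_{j+1}$. Comparing the two edges into $\gamma_j$ gives $g(\alpha_{j+1})\le\zeta^2g(\beta_j)<g(-1)$, so $\alpha_{j+1}>-1$. On $(-1,\infty)$ we have $\omega\asymp1$ and $g(x)\asymp e^{-x}$. Together with $z_{uv}\in[\zeta^{-1},\zeta]$, this proves \eqref{eq:region}.
\end{proof}

Fix this $\mu$. Constants in the asymptotic statements below may also depend on $k$, the step size and the initialization.

\section{One trained receiver gives every slower algebraic exponent}

\begin{theorem}[Exact two-block attenuation]\label{thm:two}
Let $\rho\in(0,1)$, and realize $\Gamma_0$ with $a=\rho/(1-\rho)$. Gradient descent with $\eta\le\eta_0$, started anywhere in $\Omega$, satisfies
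\[
\boxed{\ \Ls(\theta_t)\asymp t^{-\rho},\qquad
p(a\alpha_t)\asymp t^{-\rho/2},\qquad
-\log p(a\beta_t)\asymp t^{(1-\rho)/2}.\ }
\]
\end{theorem}

\begin{proof}
With $T=T_{\alpha\beta}$, equation \eqref{eq:edge} gives $\partial_\alpha\Ls=\omega(\alpha)(T-\Phi_0(\alpha))$ and $\partial_\beta\Ls=-T/\beta$. The function
\[
Y=\frac{\beta^2}2+\int_0^\alpha\frac{dx}{\omega(x)}
\]
therefore satisfies $\langle\nabla Y,\nabla\Ls\rangle=-\Phi_0(\alpha)$. Its Hessian is bounded on the half-plane $\alpha>0$, and the squared steps are summable. Hence
\[
Y_t=Z_t+O(1),\qquad Z_t=1+\bar\eta\sum_{n<t}\Phi_0(\alpha_n).
\]
By \eqref{eq:region}, $Y\asymp\beta^2\asymp e^{2\alpha}\ge1$ and $\Phi_0(\alpha)\asymp Y^{-a}$. Thus $Y_t\asymp Z_t$ and $Z_{t+1}-Z_t\asymp Z_t^{-a}$. The increments of $Z_t^{1+a}$ are then of order one, so $Z_t\asymp t^{1/(1+a)}=t^{1-\rho}$. This proves both source-weight estimates and the lower bound on the loss.

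The formula for $\partial_\alpha\Ls$ gives $|T|\lesssim\Phi_0+|\nabla\Ls|$, and so $\Ls\lesssim\Phi_0+|\nabla\Ls|^2$. At some time $n\in[t/2,t]$ the squared gradient is $O(1/t)$. Hence $\Ls(\theta_t)\le\Ls(\theta_n)\lesssim t^{-\rho}$.
\end{proof}

Both estimates of Theorem~\ref{thm:rates}(ii) are attained, for every $\rho$. At $a=1$ the receiver reads a signal with exactly the weight that the root term penalizes. Its presence changes the attenuation law from $t^{-1/2}$ to $t^{-1/4}$.

\section{Three blocks give every iterated logarithm}

Each edge forces one coordinate to be exponentially larger than another. A directed chain of $k$ edges would need $k+1$ blocks. In \eqref{eq:zigzag}, however, $\gamma_j$ receives signals from both $\beta_j$ and $\alpha_{j+1}$, so it forces these two coordinates to agree up to a constant. This copies a value from the second block back to the first, where it can be exponentiated again.

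\begin{theorem}[Iterated-logarithmic attenuation in three blocks]\label{thm:three}
Let $k\ge1$ and realize $\Gamma_k$ with $a=1$. The Transformer has three single-head blocks, two tokens, width $12k+3$, and $6k$ training inputs.
\begin{enumerate}[label=(\roman*)]
\item There are $c,\epsilon_*>0$, depending only on $\varepsilon$, such that every choice of query matrices with $\Ls(\theta)\le\epsilon_*$ satisfies
\[
\boxed{\ |\theta|\ge\exp^{[k]}\!\bigl(c/\sqrt{\Ls(\theta)}\bigr).\ }
\]
\item Put $\Pi(t)=(\log^{[k]}t)^2\prod_{j=1}^k\log^{[j]}t$. Gradient descent with $\eta\le\eta_0$, started anywhere in $\Omega$, satisfies
\[
\boxed{\ \Ls(\theta_t)\asymp\frac1{(\log^{[k]}t)^2},\qquad
p(\alpha_{1,t})\asymp\frac1{\log^{[k]}t},\qquad
-\log p(\gamma_{k,t})\asymp\sqrt{\frac t{\Pi(t)}}.\ }
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $X=\beta_{k+1}=\gamma_k$. For $j<k$, equation \eqref{eq:region} gives $e^{\beta_j}\asymp\gamma_j\asymp e^{\alpha_{j+1}}\asymp\beta_{j+1}$ on $\Omega$. Hence
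\begin{equation}\label{eq:tower}
\beta_1\asymp1/p(\alpha_1),\qquad\beta_{j+1}\asymp e^{\beta_j}\quad(1\le j\le k),
\end{equation}
with constants depending only on $\varepsilon$.

(i) Take $\epsilon_*<\mu^2/8$, and put $y_j=\beta_j/\max\{2,\varepsilon^{-1/2}\}$. The root term and \eqref{eq:tower} give $y_1\ge c/\sqrt{\Ls}$ and $y_{j+1}\ge c'e^{2y_j}$. If $\epsilon_*$ is small enough, then $c'e^{y_1}\ge1$. Induction gives $y_{j+1}\ge e^{y_j}\ge y_j$ for every $j$. Finally $|\theta|\ge X/\kappa\ge y_{k+1}$.

(ii) Let $A_j,B_j,C_j$ be the quantities $T_{uv}$ on the edges $\alpha_j\to\beta_j$, $\beta_j\to\gamma_j$ and $\alpha_{j+1}\to\gamma_j$. Abbreviate $\Phi_0=\Phi_0(\alpha_1)$. By \eqref{eq:edge},
\begin{align*}
\partial_{\alpha_1}\Ls&=\omega(\alpha_1)(A_1-\Phi_0),&
\partial_{\beta_j}\Ls&=\omega(\beta_j)B_j-A_j/\beta_j&&(j\le k),\\
\partial_{\alpha_{j+1}}\Ls&=\omega(\alpha_{j+1})(A_{j+1}+C_j),&
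\partial_{\gamma_j}\Ls&=-(B_j+C_j)/\gamma_j&&(j<k),
\end{align*}
and $\partial_X\Ls=-B_k/X$. With $G=|\nabla\Ls|$, these equations and \eqref{eq:region} give
\[
A_1=\Phi_0+O(G),\quad
B_j=\frac{A_j}{\beta_j\omega(\beta_j)}+O(G),\quad
C_j=-B_j+O(\gamma_jG),\quad
A_{j+1}=B_j+O(\gamma_jG).
\]
The error in $A_{j+1}$ is divided by $\beta_{j+1}\asymp\gamma_j$ when it enters $B_{j+1}$. Induction therefore yields
\begin{equation}\label{eq:force}
B_k=\Phi+O(G),\qquad
\Phi:=\frac{\Phi_0}{\prod_{j=1}^k\beta_j\omega(\beta_j)}\asymp\frac1{\beta_1^2\prod_{j=1}^k\beta_j}.
\end{equation}
Since $\gamma_j\lesssim\beta_k$ for $j<k$, it also shows that every $T_{uv}$ is $O(\Phi_0+\beta_kG)$. Consequently
\begin{equation}\label{eq:losssandwich}
\Phi_0\lesssim\Ls\lesssim\Phi_0+\beta_k^2G^2.
\end{equation}

The update of $X$ satisfies $X_{t+1}^2-X_t^2=2\bar\eta B_{k,t}+O(G_t^2)$. Since $\sum_tG_t^2<\infty$, summing \eqref{eq:force} and using Cauchy--Schwarz gives
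\begin{equation}\label{eq:sum}
X_t^2=2\bar\eta\sum_{n<t}\Phi_n+O(\sqrt t),
\end{equation}
where $\Phi_n$ is the value of $\Phi$ at step $n$. For large $X$, equation \eqref{eq:tower} gives $\beta_{k+1-j}=\log^{[j]}X+O(1)$, and so $\Phi\asymp1/\Pi(X)$. For bounded $X$ it gives $\Phi\asymp1$.

By \eqref{eq:length}, $X_n=O(\sqrt t)$ for all $n\le t$. Every term in the sum \eqref{eq:sum} is therefore $\gtrsim1/\Pi(t)$, and $X_t^2\gtrsim t/\Pi(t)$. In particular $t^{1/3}\le X_t\le t$ for large $t$. The terms with $\sqrt t\le n<t$ are then $\asymp1/\Pi(t)$, and the others contribute $O(\sqrt t)$. Thus
\[
X_t^2\asymp t/\Pi(t),\qquad\beta_{1,t}\asymp\log^{[k]}t,\qquad\beta_{k,t}\asymp\log t.
\]
This proves the two source-weight estimates and the lower bound on the loss. For the upper bound, apply \eqref{eq:losssandwich} at a time $n\in[t/2,t]$ with $G_n^2=O(1/t)$, and use $\Ls(\theta_t)\le\Ls(\theta_n)$.
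\end{proof}

Part (ii) shows that no fixed number of logarithms suffices in Theorem~\ref{thm:outer}. It also shows that the first series in \eqref{eq:speed} cannot be strengthened by an iterated-logarithmic factor. For the source weight of $\gamma_k$ its terms have order $1/(t\,\Pi(t))$, and the series diverges once they are multiplied by $(\log^{[k]}t)^2$. Appending blocks with zero values extends the example to every $D\ge3$.

Part (i) does not refer to an optimizer. Every training rule whose iterates grow at most polynomially has $\Ls(\theta_t)\gtrsim(\log^{[k]}t)^{-2}$, from every initialization. This includes normalized gradient descent, which attenuates sources geometrically in the one-layer setting of \citet{vasudeva2025}. The same bound shows that the fixed accuracy $\epsilon_*$ requires a tower whose height is proportional to the width.

Using training examples to impose equations among weights is an established device in hardness proofs \citep{abrahamsen2021}, including equations with exponentials for sigmoid networks \citep{hankala2024}. Cascading softmax delays also give exponential lower bounds for policy gradient methods \citep{li2023}. In the present example the slowdown persists as $t\to\infty$, its order is exact, and Theorem~\ref{thm:rates} shows that its depth is minimal.

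\section{Training the keys lowers the threshold by one block}

A jointly trained head of query dimension one has a rank-one score matrix. This constraint can turn a small score into a large one, which previously required an additional block. The next examples use designed attention masks and gradient flow.

\begin{theorem}[Lower bounds under joint training]\label{thm:joint}
For every $k\ge1$ there are two bias-free PreNorm Transformers, with squared loss and all query and key matrices trained, such that $\inf\Ls=0$ and the following bounds hold for some $c>0$ whenever $\Ls(\theta)$ is small enough:
\[
\boxed{\ |\theta|\ge c\,\Ls^{-k/4}\ \ \text{(one block)},\qquad
|\theta|\ge\exp^{[k]}\!\bigl(c/\sqrt{\Ls}\bigr)\ \ \text{(two blocks)}.\ }
\]
Every gradient flow started at sufficiently small loss converges to zero loss. It satisfies $\Ls(\theta_t)\gtrsim t^{-2/k}$ in the first model and $\Ls(\theta_t)\gtrsim(\log^{[k]}t)^{-2}$ in the second.
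\end{theorem}

\begin{proof}
Each model has one input sequence, heads of query dimension one and unit temperature, and zero feed-forward branches. The sequence contains a null token with state zero, some source tokens, and one working token for each residual in the loss. Unless specified otherwise, a row admits only the null token and so contributes zero. We say that a working token \emph{reads} a source when its row admits that source and the null token. All named directions are centered and orthonormal.

\emph{One block.} Use one head and sources $f_0,\dots,f_k$, each with value $o$. Let $q_i=W_QN(f_i)$ and $r_j=W_KN(f_j)$. A working token with state $f_i$ that reads $f_j$ acquires the $o$-coordinate $\sigma(q_ir_j)$. Let $\Ls$ be the sum of the squares of
\[
\sigma(q_jr_j)-\sigma(1)\quad(0\le j\le k),\qquad
\sigma(q_{j-1}r_j)-\tfrac12\quad(1\le j\le k).
\]
Taking $r_j=\delta^j$ and $q_j=\delta^{-j}$ with $\delta\to0$ shows that $\inf\Ls=0$. For small loss, $q_jr_j\asymp1$ and $|q_{j-1}r_j|\lesssim\sqrt{\Ls}$. The identity
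\[
q_kr_0\prod_{j=1}^kq_{j-1}r_j=\prod_{j=0}^kq_jr_j
\]
then gives $|\theta|^2\gtrsim|q_kr_0|\gtrsim\Ls^{-k/2}$.

\emph{Two blocks.} Use two sources $f,f'$. In the first block, heads $j=0,\dots,k$ give both sources the value $f$. Write $q_j,q_j'$ for their queries and $r_j,r_j'$ for their keys at the states $f,f'$. In one further head, each working token admits only itself, and the values are $N(f)\mapsto-f$ and $N(f')\mapsto-f'-f/2$. A working token that reads one source with score $z$ thus leaves the block in state $\sigma(z)f$ if it began at $f$, and in state $(\sigma(z)-\frac12)f$ if it began at $f'$.

In the second block, heads $j=0,\dots,k$ give the source $f$ the value $o$. Let $\gamma_j$ be the product of the query and key of head $j$ at $f$. By \eqref{eq:ln}, a token in state $yf$ that reads this source acquires the $o$-coordinate $\sigma(\gamma_j\nu(y))$. Reading out one coordinate of each working token, we can take $\Ls$ to be the sum of the squares of $\sigma(q_0r_0)$ and of
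\begin{gather*}
\sigma\bigl(\gamma_j\,\nu(\sigma(q_jr_j))\bigr)-\sigma(1)\qquad(0\le j\le k),\\
\sigma\bigl(\gamma_{j-1}\,\nu(\sigma(q_j'r_j')-\tfrac12)\bigr)-\sigma(1),\quad
\sigma(q_jr_j')-\sigma(1),\quad
\sigma(q_j'r_j)-\sigma(-1)\qquad(1\le j\le k).
\end{gather*}
For sufficiently negative $q_0r_0$, all displayed residuals can be made zero successively. Take $q_j=r_j'=1$, $q_j'=\delta_j$ and $r_j=-1/\delta_j$, and solve in the order $\gamma_0,\delta_1,\gamma_1,\dots$. Hence $\inf\Ls=0$.

For small loss, the outer score in each displayed residual is within a factor two of its target $\pm1$. Thus $\gamma_0\gtrsim\Ls^{-1/2}$. If $\gamma_{j-1}$ is large, then $0<q_j'r_j'\lesssim1/\gamma_{j-1}$. Since
\[
(q_jr_j)(q_j'r_j')=(q_jr_j')(q_j'r_j)\le-\tfrac14,
\]
we get $-q_jr_j\ge c_1\gamma_{j-1}$ for a constant $c_1>0$, and so $\gamma_j\gtrsim e^{c_1\gamma_{j-1}}$. Put $y_j=c_1\gamma_j/3$. For small enough loss, induction gives $y_j\ge e^{y_{j-1}}$. Moreover $|\theta|^2\gtrsim\gamma_k\gtrsim e^{3y_{k-1}}$, so $|\theta|\ge e^{y_{k-1}}\ge\exp^{[k]}(y_0)$.

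\emph{Dynamics.} We follow the argument of \citet{kranz2025}. By \eqref{eq:descent} and \eqref{eq:length}, $\liminf_t(1+|\theta_t^*|)|\nabla\Ls(\theta_t^*)|=0$, so $\Ls_\infty$ is a generalized critical value. There are finitely many of these by (O4). A sufficiently small initial loss therefore forces $\Ls_\infty=0$. The rate bounds follow from $|\theta_t|=O(\sqrt t)$.
\end{proof}

The one-block model iterates the familiar rank-one completion problem with an unattained infimum \citep{gillis2011}. The two-block model alternates that mechanism with a trained receiver. Together with Theorems~\ref{thm:rates} and~\ref{thm:outer}, they establish the last column of the table.

\section{Conclusion}

The $1/t$ loss law found for one query coordinate holds for any one query-trained block. A second trained block can lower the exponent arbitrarily, but an algebraic bound survives. A third allows any number of iterated logarithms, and no further depth allows a slower class of rates. With trained keys each change occurs one block earlier. An attenuation rate derived for an isolated row therefore cannot be carried into a deeper Transformer without information about its trained receivers.

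These are worst-case statements, and they keep the value maps and feed-forward branches frozen. They leave open the thresholds when those parameters also learn, and the rates for typical data.

\appendix
\section{Facts used from o-minimal geometry}\label{app:tame}

The structure $\Rexp$ is the real ordered field expanded by $\exp$ and by all restrictions of real-analytic functions to compact cubes. Replacing $\exp$ by all real power functions on $(0,\infty)$ gives the smaller structure $\Rpow$. A set or function is \emph{definable} if a first-order formula with real constants describes it. Derivatives, suprema and infima of definable families are definable.

\begin{enumerate}[label=(O\arabic*)]
\item Both structures are o-minimal: their definable subsets of $\R$ are finite unions of points and intervals. A function on a half-line is eventually bounded by an iterate of $\exp$ if it is definable in $\Rexp$ \citep{dries1994}, and by a power if it is definable in $\Rpow$ \citep{miller1994}.

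\item In either structure, a definable function on a half-line is eventually $C^1$ and monotone. A definable family of nonempty sets has a definable choice function \citep{dries1996}.

\item Let $h$ be definable on a half-line. If $h(s)=O(s)$, then $h'(s)=O(1)$. If $h(s)=O(e^{-4s})$, then $h'(s)=O(e^{-4s})$. Indeed, by (O2) the functions $h'$ and $e^{4s}h'$ have limits in $[-\infty,\infty]$. In each case l'H\^opital's rule excludes an infinite limit.

\item Call $c$ a \emph{generalized critical value} of $\Ls$ if some sequence satisfies $\Ls(\theta_n)\to c$ and $(1+|\theta_n|)|\nabla\Ls(\theta_n)|\to0$. A $C^1$ function on $\R^n$ that is definable in an o-minimal expansion of the real field has finitely many such values \citep{dacunto2000}.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem[Abrahamsen et~al.(2021)]{abrahamsen2021}
M.~Abrahamsen, L.~Kleist, and T.~Miltzow.
Training neural networks is $\exists\R$-complete.
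\emph{Advances in Neural Information Processing Systems}, 34, 2021.

\bibitem[Attouch et~al.(2013)]{attouch2013}
H.~Attouch, J.~Bolte, and B.~F. Svaiter.
Convergence of descent methods for semi-algebraic and tame problems.
\emph{Mathematical Programming}, 137:91--129, 2013.

\bibitem[D'Acunto(2000)]{dacunto2000}
D.~D'Acunto.
Valeurs critiques asymptotiques d'une fonction d\'efinissable dans une structure o-minimale.
\emph{Annales Polonici Mathematici}, 75:35--45, 2000.

\bibitem[D'Acunto and Grandjean(2005)]{dacunto2005}
D.~D'Acunto and V.~Grandjean.
On gradient at infinity of semialgebraic functions.
\emph{Annales Polonici Mathematici}, 87:39--49, 2005.

\bibitem[Do et~al.(2026)]{do2026}
T.~Do, A.~Jentzen, and B.~Kuckuck.
On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials.
arXiv:2610.29211, 2026.

\bibitem[Gillis and Glineur(2011)]{gillis2011}
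N.~Gillis and F.~Glineur.
Low-rank matrix approximation with weights or missing data is NP-hard.
\emph{SIAM Journal on Matrix Analysis and Applications}, 32:1149--1165, 2011.

\bibitem[Hankala et~al.(2024)]{hankala2024}
T.~Hankala, M.~Hannula, J.~Kontinen, and J.~Virtema.
Complexity of neural network training and ETR: Extensions with effectively continuous functions.
\emph{AAAI Conference on Artificial Intelligence}, 2024.

\bibitem[Kranz et~al.(2025)]{kranz2025}
J.~Kranz, D.~Gallon, S.~Dereich, and A.~Jentzen.
SAD neural networks: Divergent gradient flows and asymptotic optimality via o-minimal structures.
\emph{Advances in Neural Information Processing Systems}, 2025. arXiv:2505.09572.

\bibitem[Li et~al.(2023)]{li2023}
G.~Li, Y.~Wei, Y.~Chi, and Y.~Chen.
Softmax policy gradient methods can take exponential time to converge.
\emph{Mathematical Programming}, 201:707--802, 2023.

\bibitem[Miller(1994)]{miller1994}
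C.~Miller.
Expansions of the real field with power functions.
\emph{Annals of Pure and Applied Logic}, 68:79--94, 1994.

\bibitem[Rosario Freytes(2026)]{rosario2026}
L.~F. Rosario Freytes.
Architecture before the formula: Training-dependent computational semantics in Transformers.
arXiv:2601.11618, 2026.

\bibitem[Soudry et~al.(2018)]{soudry2018}
D.~Soudry, E.~Hoffer, M.~S. Nacson, S.~Gunasekar, and N.~Srebro.
The implicit bias of gradient descent on separable data.
\emph{Journal of Machine Learning Research}, 19(70):1--57, 2018.

\bibitem[Tarzanagh et~al.(2023)]{tarzanagh2023}
D.~A. Tarzanagh, Y.~Li, C.~Thrampoulidis, and S.~Oymak.
Transformers as support vector machines.
arXiv:2308.16898, 2023.

\bibitem[van den Dries and Miller(1994)]{dries1994}
L.~van den Dries and C.~Miller.
On the real exponential field with restricted analytic functions.
\emph{Israel Journal of Mathematics}, 85:19--56, 1994.

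\bibitem[van den Dries and Miller(1996)]{dries1996}
L.~van den Dries and C.~Miller.
Geometric categories and o-minimal structures.
\emph{Duke Mathematical Journal}, 84:497--540, 1996.

\bibitem[Vasudeva et~al.(2025)]{vasudeva2025}
B.~Vasudeva, P.~Deora, and C.~Thrampoulidis.
Implicit bias and fast convergence rates for self-attention.
\emph{Transactions on Machine Learning Research}, 2025. arXiv:2402.05738.

\end{thebibliography}
\end{document}
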